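# Confounder Selection without Faithfulness: A Complete Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven confounder selection relies on three kinds of findings: that some covariates are conditionally independent of the treatment, that some are conditionally independent of the outcome given the treatment, and that two adjustment sets give the same answer. For a binary point treatment, we determine all statements of these kinds that follow from any list of them. The list and its consequences may include claims that given sets control for confounding. We assume no causal graph, no faithfulness and no restriction on the state spaces of the covariates. Under positivity, after an elementary closure of the listed independences, the two classical selection rules are complete, provided that they are used to add covariates as well as to delete them. Under overlap alone, one further rule is needed and suffices. In both cases implication is decidable in polynomial time, and a single discrete law refutes everything that cannot be derived. We also show that certifying an adjustment set among $p$ covariates can require on the order of $2^p$ treatment and outcome independence tests. For approximate independences, a semidefinite program gives the smallest bias bound for a potential outcome mean that is continuous and homogeneous in the imbalances and explained variances.

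## 1. Introduction

An analyst who does not know the causal graph usually selects confounders by asking whether a covariate predicts the treatment, whether it predicts the outcome, and whether adjusting for it changes the estimate. This article determines what can be concluded from the answers.

Sufficient conditions have been known for a long time. The associational view of confounders (Miettinen and Cook, 1981) was made precise by Stone (1993) and Robins (1997, Theorem 4.3); see also Greenland, Robins and Pearl (1999). It gives two rules. Covariates may be deleted from a sufficient adjustment set if they are independent of the treatment given the remaining covariates, or independent of the outcome given the treatment and the remaining covariates. De Luna, Waernbaum and Richardson (2011) built selection algorithms from these rules. Pearl and Paz (2014) also used them to compare two sets by passing through their union.

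Much less is known about what the rules miss. Guo, Lundborg and Zhao (2022) express them through treatment and outcome Markov boundaries and point out that their soundness requires no graph. Their Theorem 2 shows that alternating the two boundaries ends at a minimal sufficient set, but it assumes faithfulness to a causal graph. The characterization of Pearl and Paz (2014) is also graphical, as are the selection methods of Entner, Hoyer and Spirtes (2013) and their recent extensions (Liu et al., 2026; Garcez Vicente, van Seeventer and Salehkaleybar, 2026). Without a graph, Geng, Guo and Fung (2002) obtained a converse for one factor by requiring invariance under every pooling of its levels.

There are reasons to doubt that a complete theory without graphs exists. Conditional independence has no finite axiomatization (Studený, 1992), and its implication problem is undecidable (Kühne and Yashfe, 2022; Li, 2023). The classical completeness results for special families of statements (Geiger and Pearl, 1993) do not cover those used in confounder selection.

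We show that these statements nevertheless have a complete calculus, which runs in polynomial time (Theorem 1). In the setting of Guo, Lundborg and Zhao, where the full covariate set is sufficient and positivity holds, the answer is particularly simple. The treatment and outcome independences guarantee that a set $C$ controls for confounding if and only if $C$ can be reached from the full set by additions and deletions, each licensed by one of the two rules, that never remove a member of $C$ (Corollary 1). Additions cannot be dispensed with, and exponentially many steps may be needed (Theorem 2). Theorem 3 treats associations that are weak but not zero.

Section 2 defines the statements and Section 3 gives the rules and results. Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Statements about confounding

### 2.1 Setting

Let $A$ be a binary treatment, $Y_0,Y_1$ real potential outcomes, and $Y=Y_A$. Let $Z$ be a set of $p$ pre-treatment covariates with values in standard Borel spaces. Some covariates may be unmeasured. We identify a subset of $Z$ with the corresponding random vector. A *law* is a joint distribution of $(Z,A,Y_0,Y_1)$, and the state spaces may vary from law to law. A set $C$ is *sufficient* if $Y_a\perp A\mid C$ for $a=0,1$.

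We work under one of two assumptions. The second, used by Guo, Lundborg and Zhao, implies the first and also excludes deterministic relations among covariates.

**Assumption 1 (Overlap).** $0<P(A=1\mid Z)<1$ almost surely.

**Assumption 2 (Positivity).** The distribution of $(A,Z)$ is equivalent to the product of its $p+1$ marginals.

### 2.2 Three kinds of statements

For $C\subseteq V\subseteq Z$ and a Borel set $\mathcal Y$, which we suppress in the notation, let

$$\Psi_a(V\mid C)=E\big[P(Y\in\mathcal Y\mid A=a,V)\,\big|\,C\big].$$

This is the result of adjusting for $V$ within strata of $C$. We use the symbol $\star$ for the causal truth and set $\Psi_a(\star\mid C)=P(Y_a\in\mathcal Y\mid C)$. By convention, $\star$ contains every subset of $Z$ and is contained only in itself.

**Definition 1 (Statements).** Let $B\subseteq T\subseteq Z$ and $C\subseteq Z$.

1. The *treatment statement* $[B,T]$ is $A\perp T\setminus B\mid B$.
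2. The *outcome statement* $[B,T]$ is $Y\perp T\setminus B\mid A,B$.
3. For $V,V'\supseteq C$, possibly equal to $\star$, the *agreement statement* $V\equiv_C V'$ is that $\Psi_a(V\mid C)=\Psi_a(V'\mid C)$ almost surely, for both $a$ and every $\mathcal Y$.

Knowing which treatment and outcome statements hold amounts to knowing both Markov boundaries of every subset of $Z$. The statement $V\equiv_\emptyset V'$ is a population version of the change-in-estimate criterion, called confounding equivalence by Pearl and Paz (2014). Since $A$ is binary and $\Psi_a(C\mid C)=P(Y_a\in\mathcal Y\mid A=a,C)$, under overlap

$$C\text{ is sufficient}\iff C\equiv_C\star .$$

A list of statements can therefore combine test results with substantive assumptions about sufficiency. We do not assume that $Z$ is sufficient unless we say so.

## 3. Rules for confounder selection

### 3.1 The general calculus

Fix a finite list $\mathcal I$ of statements. We first group the subsets of $Z$ that must have the same propensity score, and separately those that must have the same outcome regression.

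**Definition 2 (Blocks).** A *block* is specified by a family of *bottoms* and a family of *tops*. Its members are the sets $V$ with $B\subseteq V\subseteq T$ for some bottom $B$ and some top $T$. Write $\mathcal K\preceq\mathcal K'$ if some member of $\mathcal K$ is a subset of some member of $\mathcal K'$.

To form the *treatment blocks*, start with one block for each listed treatment statement $[B,T]$, with bottom $B$ and top $T$. Repeat the following steps until nothing changes.

- If two or more distinct blocks form a cycle under $\preceq$, merge them by pooling their bottoms and their tops.
- Under Assumption 2 only, replace the bottoms of each block by their intersection.

Finally, make each subset of $Z$ that belongs to no block into a singleton block. The *outcome blocks* are formed in the same way from the listed outcome statements.

The merging step is a version of the cyclic inferences of Studený (1992). The second step is the intersection property of conditional independence.

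**Definition 3 (Derivable statements).** For $C\subseteq Z$, let $\Gamma_C$ be the undirected graph whose vertices are $\star$ and the sets $V$ with $C\subseteq V\subseteq Z$. Two vertices $V,V'$ are joined if, in either order, one of the following holds.

- **(R0)** The list contains $V\equiv_D V'$ for some $D\supseteq C$.
- **(R1) Treatment rule.** $V$ and $V'$ are in the same treatment block.
- **(R2) Outcome rule.** $V$ and $V'$ are in the same outcome block.
- **(R3) Crossover rule.** $V$ contains a member of the outcome block of $V'$, and $V'$ contains a member of the treatment block of $V$.

Only (R0) applies to $\star$. The statement $V\equiv_C V'$ is *derivable* if $V$ and $V'$ are connected in $\Gamma_C$. A treatment or outcome statement $[B,T]$ is *derivable* if $B$ and $T$ are in the same block of that type.

Every listed statement is derivable. Our main result is that the derivable statements are exactly the consequences of the list.

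**Theorem 1 (Completeness).** *Fix Assumption 1 or Assumption 2 and form the blocks accordingly. For every finite list $\mathcal I$, the following hold.*

1. *Every law that satisfies the assumption and $\mathcal I$ satisfies every derivable statement.*
2. *There is a law satisfying the assumption, with finite-valued covariates and binary outcomes, in which a statement holds if and only if it is derivable.*
3. *Derivability of a given statement can be decided in time polynomial in $p$ and $|\mathcal I|$.*

Part 2 also settles the role of rejected independences. Suppose we know that certain statements are false, consistently with $\mathcal I$. They are then not derivable, so they are false in the law of part 2 as well. This knowledge therefore cannot establish any further statement.

When an agreement is not derivable, the list places no bound on the disagreement. Write $\tau(V)=E\{E[Y\mid A=1,V]-E[Y\mid A=0,V]\}$ and $\tau(\star)=E[Y_1-Y_0]$.

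**Proposition 1.** *Under either assumption, every real function on the vertices of $\Gamma_\emptyset$ that is constant on connected components equals $\tau$ for some finite-valued law satisfying that assumption and $\mathcal I$.*

The next example shows that the crossover rule is needed under overlap alone.

**Example 1.** Let $Z=\{X_1,X_2,X_3,X_4\}$, denote subsets by their indices, and list

$$A\perp X_2\mid X_1,\qquad A\perp X_1\mid X_2,\qquad A\perp X_3\mid X_2,$$
$$Y\perp X_4\mid A,X_3,\qquad Y\perp X_3\mid A,X_4,\qquad Y\perp X_1\mid A,X_4 .$$

Under Assumption 1, the only blocks that are not singletons are the treatment block $\{1,2,12,23\}$ and the outcome block $\{3,4,34,14\}$. They are disjoint, so (R1) and (R2) do not connect them. However, (R3) joins $23$ to $14$. Adjusting for $X_1$ therefore gives the same answer as adjusting for $X_3$.

### 3.2 Rules that assume positivity

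**Lemma 1.** *Under Assumption 2, deleting rule (R3) does not change the components of $\Gamma_C$. Moreover, (R1) and (R2) may be restricted to sets that differ in one covariate.*

Given a law, call a move between $V$ and $V\cup\{v\}$, in either direction, *admissible* if

$$A\perp v\mid V\qquad\text{or}\qquad Y\perp v\mid A,V .$$

**Corollary 1.** *Let $P$ satisfy Assumption 2 with $Z$ sufficient. For $C\subseteq Z$, the following are equivalent.*

1. *$C$ is sufficient in every law that satisfies Assumption 2, has $Z$ sufficient, and satisfies exactly the same treatment and outcome statements as $P$.*
2. *A sequence of moves admissible under $P$ leads from $Z$ to $C$ through supersets of $C$.*

**Example 2.** Let $Z=W\cup\{u,v\}$ be sufficient, where $W$ consists of $p-2\ge1$ covariates, and list

$$A\perp v\mid W,u,\qquad Y\perp u\mid A,W,\qquad A\perp v\mid W,\qquad Y\perp W\mid A,v,\qquad A\perp v .$$

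These statements justify, in order, the steps

$$Z\to W\cup\{u\}\to W\to W\cup\{v\}\to\{v\}\to\emptyset .$$

Hence no adjustment is needed. No blocks merge, so Theorem 1 gives a positive law whose only nonsingleton blocks are these five. In that law, the only admissible sequence of deletions from $Z$ removes $v$, then removes $u$, and stops at $W$. Alternating the Markov boundaries thus retains at least $p-2$ covariates, although five tests prove that none is needed.

### 3.3 The number of tests

Drawing conclusions from a list is easy by Theorem 1, but obtaining the right list can be expensive. Consider deterministic procedures that adaptively ask whether treatment and outcome statements hold, receive correct answers, and return a subset of $Z$. Call a procedure *sound* if it returns a sufficient set for every law that satisfies Assumption 2 and has $Z$ sufficient.

**Theorem 2.** *There is a constant $c_0>0$ such that, for each $p\ge3$, some finite-valued law satisfying Assumption 2 with $Z$ sufficient has the following properties. Admissible moves lead from $Z$ to $\emptyset$, and every sound procedure that returns $\emptyset$ on this law asks at least $c_02^p$ questions.*

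The exponential rate is exact, since $p2^p$ questions determine all admissible moves. Under faithfulness, by contrast, alternating Markov boundaries finds a minimal sufficient set with polynomially many tests.

### 3.4 Rules for approximate independence

In practice, covariates are deleted when their associations are small. We now ask how the sizes of the associations limit the bias in $\psi(V)=E\{E[Y\mid A=1,V]\}$. The other arm is symmetric. Under overlap, put

$$x_V=\frac{dP(V\mid A=0)}{dP(V\mid A=1)}-1,\qquad y_V=E[Y\mid A=1,V]-E[Y\mid A=1].$$

Assume that $x_Z$ and $Y$ are square integrable given $A=1$, and write

$$M(V)=\operatorname{Cov}\big\{(x_V,y_V)\mid A=1\big\}=\begin{pmatrix}d_V&\kappa_V\\ \kappa_V&s_V\end{pmatrix}.$$

Here $d_V$ is the $\chi^2$ imbalance of $V$ between the arms, and $s_V$ is the outcome variance that $V$ explains among the treated. The remaining entry satisfies $\psi(V)-\psi(\emptyset)=P(A=0)\,\kappa_V$.

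Let $\mathcal F$ be a family of nonempty subsets that includes $Z$. Call an array $(M(V))_{V\in\mathcal F}$ of symmetric $2\times2$ matrices *completable* if some positive semidefinite block matrix $(G_{UV})_{U,V\in\mathcal F}$ has $G_{UV}=M(U)$ whenever $U\subseteq V$.

**Theorem 3.** *The array of every law satisfying overlap and the moment conditions is completable. Conversely, every completable array is a limit of positive multiples of arrays of laws with finite-valued covariates and binary outcomes that satisfy Assumption 2 and have $Z$ sufficient.*

For $C\in\mathcal F$, let $\mathfrak B(d,s)$ be the maximum of $\kappa_Z-\kappa_C$ over completable arrays with diagonals $(d_V,s_V)_{V\in\mathcal F}$. This is a semidefinite program of order $2|\mathcal F|$. Reversing the sign of every $\kappa_V$ preserves completability, so if $Z$ is sufficient,

$$|E[Y_1]-\psi(C)|\le P(A=0)\,\mathfrak B(d,s).\tag{1}$$

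By the converse in Theorem 3, any continuous function of $(d,s)$ that is positively homogeneous of degree one and can replace $\mathfrak B$ in (1) is at least $\mathfrak B$.

For backward elimination along a chain $C=V_0\subset\dots\subset V_k=Z$, completability says that $M(V_0)$ and the successive increments are positive semidefinite. Hence

$$\mathfrak B=\sum_{i=1}^k\sqrt{(d_{V_i}-d_{V_{i-1}})(s_{V_i}-s_{V_{i-1}})}.$$

Each summand is an omitted variable bias bound of the type studied by Cinelli and Hazlett (2020) and Chernozhukov et al. (2021).

For general $\mathcal F$, the program can improve on every sum of such bounds. Take the law that Theorem 1 provides for Example 1. Every path of nested pairs from $\{X_1\}$ to $\{X_3\}$ has a positive summand. Yet in any completion with the same diagonals, the Gram vectors satisfy $x_1=x_{23}$ and $y_3=y_{14}$. This forces $\kappa_3=\langle x_{23},y_3\rangle=\langle x_1,y_{14}\rangle=\kappa_1$.

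## 4. Discussion

Theorem 1 identifies everything that the three kinds of statements imply about one another. Under positivity, an analyst who relies only on such statements needs the blocks, the listed agreements and the two classical rules. It is worth recording independences that involve covariates already discarded, because these may permit further deletions, as in Example 2. Theorem 2 shows that faithfulness also has a computational role: without it, reaching a minimal certifiable set can take exponentially many tests.

Our statements do not include independences among the covariates themselves. Under overlap, some restriction of this kind is unavoidable.

**Proposition 2.** *Consider finite-valued laws satisfying Assumption 1. If lists may also contain conditional independence statements among arbitrary, possibly overlapping, subsets of $Z$, then it is undecidable whether a list implies that a given set is sufficient.*

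We do not know whether this larger problem is decidable under positivity.

The results have other limits. The counterexamples use covariates with many levels and high-order interactions, so further rules may be valid for binary covariates or in parametric models. All statements concern the population, and (1) does not address how to estimate the imbalances and explained variances. Time-varying treatments are not covered.

## Appendix A. Blocks and soundness

### A.1 Structure of the blocks

Every block is *convex*: it contains any set lying between two of its members.

**Lemma A.1.** *The blocks of each type partition the subsets of $Z$, and no distinct blocks of that type form a cycle under $\preceq$.*

*Proof.* Two blocks with a common member form a cycle and would have been merged. This gives the partition.

Suppose there is a cycle, and take a shortest one. It includes a singleton $\{V\}$ added in the final step, say $\mathcal K\preceq\{V\}\preceq\mathcal K'$. Then $V$ lies between a member of $\mathcal K$ and a member of $\mathcal K'$. If $\mathcal K=\mathcal K'$, convexity gives $V\in\mathcal K$, contradicting the partition. Otherwise $\mathcal K\preceq\mathcal K'$, and omitting $\{V\}$ gives a shorter cycle. ∎

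*Proof of Lemma 1.* Under Assumption 2, every block has a least member. Suppose $V,V'\supseteq C$ satisfy (R3). The least member of the treatment block of $V$ is contained in both $V$ and $V'$, so $V\cap V'$ belongs to that block by convexity. Likewise, $V\cap V'$ belongs to the outcome block of $V'$. Since $V\cap V'\supseteq C$, the edge can be replaced by an (R1) edge and an (R2) edge.

Now let two supersets of $C$ belong to a block with least member $B$. We can pass from one to the other by deleting covariates one at a time down to $B\cup C$ and then adding covariates one at a time. Every set visited is in the block. ∎

### A.2 Proof of Theorem 1, part 1

Fix $a$ and $\mathcal Y$. Let $E_m$ denote expectation given $A=a$, and put

$$\pi_V=P(A=a\mid V),\qquad w_V=P(A=a)/\pi_V,\qquad \mu_V=P(Y\in\mathcal Y\mid A=a,V).$$

By overlap, the distributions of $Z$ and of $Z$ given $A=a$ have the same null sets. For $U\subseteq V$, we have $\pi_U=E[\pi_V\mid U]$, $w_U=E_m[w_V\mid U]$ and $\mu_U=E_m[\mu_V\mid U]$.

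We first show that $\pi_V$ is the same random variable for all members $V$ of a treatment block. The statement $[B,T]$ says that $\pi_B=\pi_T$. Whenever $B\subseteq V\subseteq T$ and $\pi_B=\pi_T$, conditioning on $V$ gives $\pi_V=\pi_B$. The claim therefore holds initially, and it suffices to check it for bottoms and tops after each step.

Along a cycle of blocks, the $L^2$ norms of their propensity scores are nondecreasing, hence equal. A projection that preserves the norm of a vector fixes it, so these scores coincide. This justifies merging.

Under Assumption 2, the distribution of $Z$ is equivalent to a product measure. By Fubini's theorem, a bounded variable that is almost surely a function of $B$, and also of $B'$, is almost surely a function of $B\cap B'$. Thus $\pi_B=\pi_{B'}$ implies $\pi_{B\cap B'}=\pi_B$. This justifies intersecting the bottoms.

The same argument under $E_m$ shows that $\mu_V$ is constant on outcome blocks. Hence all derivable treatment and outcome statements hold.

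For $C\subseteq V\subseteq Z$, Bayes' formula and iterated expectation give

$$w_C\,\Psi_a(V\mid C)=E_m[w_Z\mu_V\mid C]=E_m[w_V\mu_Z\mid C].\tag{2}$$

The last expression shows that (R1) preserves $\Psi_a(\cdot\mid C)$, and the middle one does the same for (R2). Under (R3), $\mu_{V'}$ is almost surely a function of $V$, and $w_V$ is almost surely a function of $V'$. Therefore

$$E_m[w_Z\mu_{V'}\mid C]=E_m[w_V\mu_{V'}\mid C]=E_m[w_V\mu_Z\mid C],$$

and (2) gives $V\equiv_C V'$. Rule (R0) follows by taking conditional expectations given $C$. Since $\equiv_C$ is an equivalence relation, all derivable agreements hold. ∎

### A.3 Proof of Theorem 1, part 3

Store each block by its bottoms and tops, leaving the added singletons implicit. The relation $\preceq$ is checked by comparing bottoms with tops, and there are at most $|\mathcal I|$ merges. The blocks can thus be computed in polynomial time, which decides treatment and outcome statements.

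For an agreement over $C$, form an auxiliary graph whose nodes are $\star$ and the blocks that have a member containing $C$. Join a treatment block $\mathcal K$ to an outcome block $\mathcal L$ if both of the following hold:

- some top of $\mathcal K$ contains $C$ and a bottom of $\mathcal L$;
- some top of $\mathcal L$ contains $C$ and a bottom of $\mathcal K$.

This says exactly that (R3) holds for some supersets $V\in\mathcal K$ and $V'\in\mathcal L$ of $C$, where $V=V'$ is allowed. In particular, the two blocks of any $V\supseteq C$ are joined. For each (R0) edge, also join the treatment blocks of its endpoints, with $\star$ representing itself. Two vertices are then connected in $\Gamma_C$ if and only if their treatment blocks are connected in the auxiliary graph.

By convexity, the first kind of edge joins a singleton $\{V\}$ only to the block of the other type that contains $V$. An added singleton is therefore a leaf unless $V$ occurs in a listed agreement. We may omit it unless $V$ occurs in the list or the query. Only $O(|\mathcal I|+1)$ nodes remain. ∎

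## Appendix B. Completeness

We build one martingale for the treatment and another for the outcome, indexed by the respective blocks. We then perturb their joint distribution to prescribe their covariances while preserving the required conditional means. Finally, we use secret sharing (Ito, Saito and Nishizeki, 1989; Benaloh and Leichter, 1990) to control what each set of covariates reveals. Brooks, Frankel and Kamenica (2022) study a related problem of realizing beliefs on a partially ordered set.

### B.1 A martingale and its perturbations

Let $\langle\cdot\rangle$ denote the average over independent uniform signs. For $N\ge1$ and $\xi\in\{\pm1\}^N$, set $r_i=2^{i-N-2}$, $x_0=0$, $x_i=r_i\xi_i$, and

$$g=\prod_{k=1}^{N-1}\Big(1+\tfrac12\xi_k\xi_{k+1}\Big),\qquad \alpha_i=\frac{\xi_i}{r_i}\prod_{k=i+1}^{N-1}\Big(1+\tfrac12\xi_k\xi_{k+1}\Big)\quad(1\le i\le N).$$

Then $g>0$ and $\langle g\rangle=1$. Since $\alpha_i$ is odd in $\xi_i$,

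$$\langle\alpha_i\phi\rangle=0\quad\text{if $\phi$ does not depend on }\xi_i.\tag{3}$$

**Lemma B.1.** *If $0\le l\le l'\le N$ and $\phi$ depends only on $\xi_1,\dots,\xi_l$, then*

$$\langle g\,(x_{l'}-x_l)\phi\rangle=0,\qquad \langle\alpha_i(x_{l'}-x_l)\phi\rangle=(\delta_{il'}-\delta_{il})\langle\phi\rangle .$$

*Proof.* By telescoping, we may take $l'=l+1$. For $i>l+1$, the second identity follows from (3). In the remaining cases, average over $\xi_N,\dots,\xi_{l+2}$ in that order. This removes every factor with $k\ge l+1$.

For $g$ with $l\ge1$, and for $\alpha_i$ with $i<l$, the dependence on $\xi_{l+1}$ is now through $(1+\xi_l\xi_{l+1}/2)(x_{l+1}-x_l)$. Its average over $\xi_{l+1}$ is $r_{l+1}\xi_l/2-r_l\xi_l=0$. For $g$ with $l=0$, use $\langle x_1\rangle=0$.

For $i\in\{l,l+1\}$, what remains is $\langle(\xi_i/r_i)(x_{l+1}-x_l)\phi\rangle$. This equals $-\langle\phi\rangle$ if $i=l$ and $\langle\phi\rangle$ if $i=l+1$. ∎

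### B.2 The construction

**Lemma B.2.** *For each $C\subseteq Z$, let $f_C$ be a real function on the vertices of $\Gamma_C$ that is constant on components and has $f_C(C)=0$. There is a law with finite-valued covariates and binary outcomes, satisfying the assumption under which the blocks were formed, such that:*

- *(a) a treatment or outcome statement holds if and only if it is derivable;*
- *(b) $V\equiv_C V'$ if and only if $f_D(V)=f_D(V')$ for all $D\subseteq C$;*
- *(c) $\tau=\varepsilon f_\emptyset/2$ for some $\varepsilon>0$.*

*Proof.* **Step 1: secrets.** Add $\{\star\}$ as a block of each type. By Lemma A.1, we can number the treatment blocks $\mathcal K_0,\dots,\mathcal K_N$ so that $\mathcal K_i\preceq\mathcal K_{i'}$ implies $i\le i'$. Then $\emptyset\in\mathcal K_0$ and $\mathcal K_N=\{\star\}$. Number the outcome blocks $\mathcal L_0,\dots,\mathcal L_{N'}$ likewise. Let $i(V)$ and $j(V)$ be the indices of the blocks of $V$.

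Introduce signs $\xi_1,\dots,\xi_N$ and $\eta_1,\dots,\eta_{N'}$, and a sign $\zeta_D$ for each nonempty $D\subseteq Z$. We call these signs *secrets* and set $\zeta_\emptyset=1$. Define $x_i,g,\alpha_i$ from $\xi$ as above, and define $y_j,h,\beta_j$ from $\eta$ in the same way. Write $x_V=x_{i(V)}$ and $y_V=y_{j(V)}$.

Say that $V$ *knows* $\xi_i$ if it contains a member of $\mathcal K_i$, knows $\eta_j$ if it contains a member of $\mathcal L_j$, and knows $\zeta_D$ if it contains $D$. Thus $x_V$ and $y_V$ are functions of secrets known to $V$. Moreover, $V$ knows no $\xi_i$ with $i>i(V)$ and no $\eta_j$ with $j>j(V)$.

**Step 2: coefficients.** Fix $D\subseteq Z$. By (R1) and (R2), $f_D$ is constant on those members of a block that contain $D$. Assign this value to the block, and assign zero if the block has no such member. For $0\le i\le N$ and $0\le j\le N'$, define

$$c^D_{ij}=\begin{cases}f_D(\mathcal L_j)&\text{if some }V\in\mathcal K_i\text{ contains $D$ and a member of }\mathcal L_j,\\ f_D(\mathcal K_i)&\text{if some }V'\in\mathcal L_j\text{ contains $D$ and a member of }\mathcal K_i,\\ 0&\text{otherwise.}\end{cases}$$

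If the first two cases both apply, then either $V=V'=\star$ or $V,V'$ satisfy (R3). In both situations $f_D(V)=f_D(V')$, so the definition is consistent.

We claim that

$$c^D_{0j}=c^D_{i0}=0.\tag{4}$$

If $\mathcal K_0$ has a member containing $D$, then $D\in\mathcal K_0$ by convexity. Hence $f_D(\mathcal K_0)=0$ in all cases. A nonzero $c^D_{0j}$ would therefore have to equal $f_D(\mathcal L_j)$, and then $\mathcal L_j$ has a member containing $D$. That member also contains $\emptyset\in\mathcal K_0$, so the second case applies and gives zero. The argument for $c^D_{i0}$ is symmetric.

**Step 3: distribution of the secrets.** Give the secrets the density

$$m=gh+\varepsilon\sum_{D\subseteq Z}\zeta_D\sum_{i,j\ge1}c^D_{ij}\,\alpha_i\beta_j$$

with respect to the uniform distribution. By (3), $\langle m\rangle=1$. Choose $\varepsilon>0$ small enough that $m>0$, and write $E_m$ for expectation under $m$.

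Let $\phi(\xi)$, $\chi(\eta)$ and $\omega(\zeta)$ depend only on secrets known to $V$. Lemma B.1 and (4) give

$$E_m[(x_\star-x_V)\phi\chi\omega]=\varepsilon\langle\phi\rangle\sum_D\sum_{j\ge1}\langle\zeta_D\omega\rangle\langle\beta_j\chi\rangle\big(c^D_{Nj}-c^D_{i(V)j}\big).$$

A term can be nonzero only if $D\subseteq V$ and $V$ knows $\eta_j$. In that case both coefficients equal $f_D(\mathcal L_j)$, so the sum vanishes. Products $\phi\chi\omega$ span all functions of the secrets known to $V$. Together with the symmetric calculation, this proves

$$E_m[(x_\star,y_\star)\mid\text{secrets known to }V]=(x_V,y_V).\tag{5}$$

Next let $C\subseteq V$ with $C\subseteq Z$, and let $\phi,\chi,\omega$ depend only on secrets known to $C$. For $D\subseteq C$, the definition of the coefficients gives

$$c^D_{i(V)j(V)}=f_D(V),\qquad c^D_{i(V)j(C)}=c^D_{i(C)j(V)}=c^D_{i(C)j(C)}=f_D(C).$$

For all other $D$, we have $\langle\zeta_D\omega\rangle=0$. Applying Lemma B.1 to both martingales and using (4), we obtain

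$$E_m[(x_V-x_C)(y_V-y_C)\phi\chi\omega]=\varepsilon\langle\phi\rangle\langle\chi\rangle\sum_{D\subseteq C}\langle\zeta_D\omega\rangle\{f_D(V)-f_D(C)\}.\tag{6}$$

**Step 4: covariates.** For each secret and each minimal $B\subseteq Z$ that knows it, draw signs indexed by $B$, uniformly subject to their product being the secret. Such a $B$ is nonempty. Make these draws independently given the secrets, and call the resulting signs *shares*. Covariate $v$ is the vector of all shares indexed by $v$. The secrets $\xi_N$ and $\eta_{N'}$ have no shares.

Any proper subset of the shares in one draw is uniform, whatever the secret. Hence the covariates in $V$ determine the secrets known to $V$, and their conditional distribution given all secrets depends only on the known ones. For functions of the secrets, conditioning on $V$ is therefore the same as conditioning on the secrets known to $V$.

If the blocks were formed under Assumption 2, each secret is shared at most once. Since $m>0$, every configuration of shares then has positive probability.

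**Step 5: treatment and outcomes.** Let $P(A=1)=1/2$. Give the secrets density $m$ when $A=1$ and $(1+x_\star)m$ when $A=0$. The latter is a positive density because $|x_\star|=1/4$ and, by (5), $E_m[x_\star]=0$. Generate the shares as in Step 4 in both arms. Given all these variables, let $Y_1$ be Bernoulli with mean $1/2+y_\star$, and let $Y_0$ be an independent fair coin.

For $V\subseteq Z$, equation (5) gives

$$P(A=1\mid V)=\frac1{2+x_V},\qquad P(Y=1\mid A=1,V)=\tfrac12+y_V .$$

Overlap holds, and so does positivity when it is required. The variables $x_i$ have distinct absolute values, as do the $y_j$. Thus $[B,T]$ holds exactly when $B$ and $T$ are in the same block of the relevant type. This proves (a).

In arm $0$, all adjusted distributions equal the true one. In arm $1$ it suffices to take $\mathcal Y=\{1\}$. The marginal density of the secrets is $(1+x_\star/2)m$, so Bayes' formula and (5) give

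$$\Psi_1(V\mid C)=\tfrac12+y_C+\frac{E_m[(x_V-x_C)(y_V-y_C)\mid C]}{2+x_C}.\tag{7}$$

This also holds for $V=\star$. Hence $V\equiv_C V'$ if and only if (6) takes the same value for $V$ and $V'$ for all $\phi,\chi,\omega$. The condition in (b) is clearly sufficient for this. Taking $\phi=\chi=1$ and $\omega=\zeta_D$ shows that it is necessary. Finally, (6) and (7) with $C=\emptyset$ give (c). ∎

### B.3 Consequences

*Proof of Theorem 1, part 2.* Apply Lemma B.2 with each $f_C$ taking distinct values on distinct components. Part (a) handles treatment and outcome statements.

If $V,V'$ are connected in $\Gamma_C$, they are connected in $\Gamma_D$ for every $D\subseteq C$, because $\Gamma_C$ is a subgraph of $\Gamma_D$. Then $V\equiv_C V'$ by (b). If they are not connected, then $f_C(V)\ne f_C(V')$ and the agreement fails. ∎

*Proof of Proposition 1.* Let $t$ be the given function. Apply Lemma B.2 with $f_\emptyset=t-t(\emptyset)$ and $f_C=0$ for $C\neq\emptyset$. The resulting law satisfies $\mathcal I$. Replace $Y_1$ by $t(\emptyset)+(2/\varepsilon)(Y_1-1/2)$ and $Y_0$ by $Y_0-1/2$. These invertible transformations within each arm preserve all statements, and (c) gives $\tau=t$. ∎

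*Proof of Corollary 1.* List $Z\equiv_Z\star$ and all treatment and outcome statements that hold under $P$. By part 1 of Theorem 1, no other treatment or outcome statement is derivable. The only neighbor of $\star$ in $\Gamma_C$ is $Z$. By Lemma 1, $C\equiv_C\star$ is therefore derivable exactly when the stated sequence of moves exists. If it exists, part 1 gives sufficiency. If it does not, part 2 gives a counterexample with the same treatment and outcome statements as $P$. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Theorem 2

We use the snake-in-the-box theorem: for an absolute constant $c>0$, the $n$-dimensional hypercube contains an induced path with at least $c2^n$ edges (Evdokimov, 1969; Abbott and Katchalski, 1988).

Write $Z=W\cup\{u,v\}$ and take such a path among the subsets of $W$. By symmetry of the cube, we may assume it starts at $W$. Let it end at $W'$. Add $u$ and $v$ to all its vertices. Extend it from $W'\cup\{u,v\}$ by deleting $u$, then $v$, and then the elements of $W'$ one at a time. The result is an induced path from $Z$ to $\emptyset$ with at least $c2^{p-2}$ edges.

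List $Z\equiv_Z\star$, and list the edges of the path alternately as treatment and outcome statements. Edges of the same type share no vertex. We claim that no blocks merge.

Suppose distinct edges $[B_1,T_1],\dots,[B_k,T_k]$ of one type form a cycle, so that $B_i\subseteq T_{i+1}$ with indices taken modulo $k$. Since $B_i\ne T_{i+1}$, we have $|B_i|\le|B_{i+1}|$. All these sizes are therefore equal, and $B_i$ is adjacent to $T_{i+1}$ in the cube. The sets $B_i,T_i$ then form a cycle among the vertices of an induced path, which is impossible. The same argument applies to every sublist.

Let $P$ be the law that Theorem 1 gives for this list under Assumption 2. Its nontrivial treatment and outcome statements are exactly the listed edges, so admissible moves lead from $Z$ to $\emptyset$.

For an edge $e$, let $P_e$ be the law for the list with $e$ removed. It gives the same answer as $P$ to every question except $e$. By Lemma 1, $\emptyset$ is no longer connected to $\star$, so $\emptyset$ is not sufficient under $P_e$. A procedure that returns $\emptyset$ under $P$ without asking $e$ also returns $\emptyset$ under $P_e$, and is not sound. Every edge must therefore be asked, and we may take $c_0=c/4$. ∎

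### C.2 Proof of Theorem 3

For $U\subseteq V$, we have $(x_U,y_U)=E[(x_V,y_V)\mid A=1,U]$. The joint covariance matrix of these pairs given $A=1$ is thus a completion.

Conversely, let $G$ complete an array $M$. Let $(X_V)_{V\in\mathcal F}$ be centered, jointly Gaussian vectors in $\mathbb R^2$ with covariance $G$. Since $G_{UZ}=G_{UV}$ for $U\subseteq V$, the difference $X_Z-X_V$ is independent of $(X_U)_{U\subseteq V}$.

Fix $\delta>0$. Add a small independent Gaussian noise to each $X_U$ and round to a sufficiently large and fine finite grid. This gives $\tilde X_U$ with $\|\tilde X_U-X_U\|_2\le\delta$, and every joint configuration of the $\tilde X_U$ has positive probability.

Identify the grid with a cyclic group. Split $\tilde X_U$ into shares indexed by $U$, uniform subject to their sum being $\tilde X_U$, independently for each $U$. Let each covariate consist of its shares. The covariates have full support. As in Step 4 above, conditioning a function of the Gaussian variables on $V$ is the same as conditioning on $(\tilde X_U)_{U\subseteq V}$.

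It follows that $E[X_Z\mid V]=E[X_V\mid V]$. The latter is within $\delta$ of $X_V$ in $L^2$, because $\tilde X_V$ is a function of $V$. With $X'=\tilde X_Z-E[\tilde X_Z]$, we obtain

$$\big\|E[X'\mid V]-X_V\big\|_2\le3\delta\qquad(V\in\mathcal F).$$

Choose $\varepsilon>0$ so that both coordinates of $(x,y)=\varepsilon X'$ are at most $1/4$ in absolute value. Let $P(A=1)=1/2$. Use the covariate distribution just constructed when $A=1$, and tilt it by $1+x$ when $A=0$. Given $(A,Z)$, let $Y_1$ be Bernoulli with mean $1/2+y$ and let $Y_0$ be a fair coin.

Since $y$ is a function of $Z$, the set $Z$ is sufficient. Positivity holds, and $(x_V,y_V)=\varepsilon E[X'\mid A=1,V]$. The array of this law, multiplied by $\varepsilon^{-2}$, therefore converges to $M$ as $\delta\to0$. ∎

### C.3 Proof of Proposition 2

It is undecidable whether a finite list $\mathcal J$ of conditional independence statements among finite-valued variables $Z$ implies a further statement $U\perp V\mid C$, where the sets may overlap (Kühne and Yashfe, 2022; Li, 2023). Given such an instance, add to $\mathcal J$ the treatment statement $[U,Z]$, the outcome statement $[V,Z]$, and $Z\equiv_Z\star$.

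Under the enlarged list, $P(A=1,Y_a\in\mathcal Y\mid Z)$ is the product of $P(A=1\mid Z)$, a function of $U$, and $P(Y_a\in\mathcal Y\mid Z)$, a function of $V$. If $\mathcal J$ implies $U\perp V\mid C$, taking expectations given $C$ shows that $C$ is sufficient.

Otherwise, some distribution satisfying $\mathcal J$ has indicator functions $\phi(U)$ and $\chi(V)$ whose conditional covariance given $C$ is not identically zero. Given $Z$, draw $A$ and $Y_0=Y_1$ as independent Bernoulli variables with means $(1+\phi)/3$ and $(1+\chi)/3$. The enlarged list and overlap hold, but $C$ is not sufficient. ∎
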